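# A Short Proof of Minimaxity for Shrinkage Estimators of a Regression Vector with Three or More Normal Predictors

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that a response and $p\ge3$ predictors are jointly normal, with all parameters unknown, and that $n+1\ge p+2$ observations are taken. The main theorem of Lin and Bodo (1973) gives a monotone family of shrinkage estimators of the regression vector that are minimax under Stein's prediction loss. We prove it in full by conditioning on the direction of the standardized least squares estimator and on the sum of squares of the predictors in that direction. The comparison of risks then takes one normal convolution and two one-dimensional inequalities. For $n\ge p+2$ we also deduce corrected forms of their generalized Bayes results, with and without the intercept, for priors which, like theirs, depend on the observed predictors.

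*AMS Subject Classifications.* Primary 62C20; Secondary 62J07, 62C10.

*Key words and phrases:* Random predictors, shrinkage, minimax, Wishart distribution, polar coordinates, generalized Bayes.

## 1. Introduction.

We study the estimation of a regression vector $\beta$ from $n+1$ observations on a response and $p\ge3$ predictors that are jointly normal. Under the loss of Stein (1960), the maximum likelihood estimator (m.l.e.) $\hat\beta_0$ is minimax but can be improved. Let $R$ be the sample multiple correlation, put $F=R^2/(1-R^2)$, and consider

$$\hat\beta_t=[1-t(F)/F]\,\hat\beta_0. \tag{1.1}$$

Baranchik (1973) established minimaxity for suitable constants $t$. The main theorem of Lin and Bodo (1973), their Theorem 4.4, allows any nondecreasing $t$ with $0\le t\le 2(p-2)/(n-p+2)$. Their other minimaxity results are consequences of it.

The difficulty is that $F$ involves the sample covariance matrix of the predictors, whereas the loss involves the population matrix. Lin and Bodo condition on the former and appeal to invariance to equate the two. That step is invalid, and the conditional inequality they claim is false (Section 7). The extension to monotone $t$ was later published by Takada (1979). The method of Baranchik and Takada expands the risk as an infinite mixture of chi-square expectations, computes the coefficients from the Wishart distribution, and then bounds the series. Zidek (1978) treated the problem with zonal polynomials. (These three methods are described from memory.)

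The proof given here does not evaluate the risk, and needs no series, noncentral distribution or moment of an inverse Wishart matrix. Shrinkage moves $\hat\beta_0$ along a line, so we condition on that line and on the sum of squares of the predictors along it. The radial density is then the same as in the ordinary normal mean problem, except that the variance is larger. A larger variance only favors shrinkage.

This observation, Lemma 4.1, is the step we have not seen elsewhere. It starts from the usual normal–Wishart conjugacy. The two inequalities that follow it are monotone forms of the integration by parts identities of Stein (1981) and Efron and Morris (1976), proved by a sign-change argument of the kind used by Baranchik (1970).

Sections 2 and 3 fix the notation, and Section 4 proves the main theorem. Sections 5 and 6 apply it to the generalized Bayes estimators and to the intercept. There the statements of Lin and Bodo need two corrections, which we specify. Section 7 contains remarks.

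## 2. Statement of the Problem.

Let $X_1,\dots,X_{n+1}$ be a sample from $N_{p+1}(\mu,\Sigma)$, with $\mu$ and the positive definite matrix $\Sigma$ unknown. Throughout, $p\ge3$ and $n\ge p+1$; the second condition is needed for $F$ to be defined. The first coordinate $X_i^{(1)}$ is the response, and the others form the predictor vector $X_i^{(2)}$. Partition $\mu$, $\Sigma$, the sample mean $\bar X$ and $A=\sum_i(X_i-\bar X)(X_i-\bar X)'$ accordingly, and set

$$\beta=\Sigma_{22}^{-1}\Sigma_{21},\qquad \alpha=\mu^{(1)}-\beta'\mu^{(2)},\qquad \sigma^2=\sigma_{11}-\Sigma_{12}\beta,$$

$$\hat\beta_0=A_{22}^{-1}A_{21},\qquad \hat\alpha_0=\bar X^{(1)}-\hat\beta_0'\bar X^{(2)},\qquad a_{11.2}=a_{11}-A_{12}\hat\beta_0 .$$

Then $F=\hat\beta_0'A_{22}\hat\beta_0/a_{11.2}$. Stein's losses for $\beta$ and for $(\alpha,\beta)$ are

$$L_1(\hat\beta)=(\hat\beta-\beta)'\Sigma_{22}(\hat\beta-\beta)/\sigma^2, \tag{2.1}$$

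$$L_2(\hat\alpha,\hat\beta)=L_1(\hat\beta)+(\hat\alpha+\hat\beta'\mu^{(2)}-\mu^{(1)})^2/\sigma^2. \tag{2.2}$$

We use the textbook distribution theory of normal samples and least squares (Anderson, 2003). The mean $\bar X$ is independent of $A$, and

$$A_{22}\sim W(\Sigma_{22},n),\qquad \hat\beta_0\mid A_{22}\sim N(\beta,\sigma^2A_{22}^{-1}),\qquad a_{11.2}\sim\sigma^2\chi^2_{n-p}, \tag{2.3}$$

with $a_{11.2}$ independent of $(\hat\beta_0,A_{22})$. For $k\ge p$, the Wishart law $W(I_p,k)$ is the law of $Y'Y$, where $Y$ is a $k\times p$ matrix of independent standard normal variables. Its density at $B$ is proportional to $|B|^{(k-p-1)/2}e^{-\operatorname{tr}B/2}$.

For completeness we include the standard proof of the following result of Stein (1960).

**LEMMA 2.1.** *The m.l.e. is minimax under each of the losses (2.1) and (2.2).*

**PROOF.** By the affine equivariance of least squares, its risk is constant. Fix $\mu^{(2)}=0$, $\Sigma_{22}=I_p$ and $\sigma=1$, so that both losses are squared errors, and give $(\alpha,\beta)$ the prior $N(0,\kappa I)$. Let $D$ have rows $(1,X_i^{(2)\prime})$. As $\kappa\to\infty$, the posterior covariance $(D'D+I/\kappa)^{-1}$ increases to $(D'D)^{-1}$, the covariance of the m.l.e. given $D$. By monotone convergence the Bayes risks tend to the risk of the m.l.e., whether finite or infinite. ∎

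## 3. Transformation to Standard Form.

Fix the parameters and put

$$Z=\Sigma_{22}^{1/2}\hat\beta_0/\sigma,\quad \theta=\Sigma_{22}^{1/2}\beta/\sigma,\quad B=\Sigma_{22}^{-1/2}A_{22}\Sigma_{22}^{-1/2},\quad S=a_{11.2}/\sigma^2 .$$

By (2.3), $B\sim W(I_p,n)$ and $Z\mid B\sim N(\theta,B^{-1})$, while $S\sim\chi^2_{n-p}$ is independent of $(Z,B)$. Write $Z=ru$ with $r>0$ and $\|u\|=1$, and define

$$w=u'Bu,\qquad m=u'\theta,\qquad v=1+\|\theta-mu\|^2\ \ge 1 .$$

Both $m$ and $v$ are functions of $u$. In this notation

$$F=\frac{wr^2}{S},\qquad L_1(\hat\beta_t)=\Big(r-m-\frac{t(F)S}{wr}\Big)^2+\|\theta-mu\|^2 . \tag{3.1}$$

## 4. Minimax Estimators of $\beta$.

Two lemmas precede the theorem. The first gives the conditional law of $r$.

**LEMMA 4.1.** *Given $(u,w)$, the density of $r$ is proportional to*

$$r^{p-1}e^{-w(r-m)^2/(2v)},\qquad r>0. \tag{4.1}$$

**PROOF.** The joint density of $(Z,B)$ is proportional to

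$$|B|^{(n-p)/2}e^{-\operatorname{tr}B/2}\cdot e^{-(z-\theta)'B(z-\theta)/2}.$$

The part before the dot is a multiple of the $W(I_p,n+1)$ density. Let $Y$ be an $(n+1)\times p$ standard normal matrix. Then, for measurable $H\ge0$ and a constant $C$,

$$E\,H(Z,w)=C\int E\Big[H(z,\|Yu\|^2)\,e^{-\|Y(z-\theta)\|^2/2}\Big]\,dz,\qquad z=ru .$$

For fixed $z$, write $Y(z-\theta)=(r-m)Yu-\xi$, where $\xi=Y(\theta-mu)$. Since $\theta-mu$ is orthogonal to $u$, the vector $\xi\sim N(0,(v-1)I_{n+1})$ is independent of $Yu\sim N(0,I_{n+1})$. Normal variances add under convolution, so

$$E\,e^{-\|x-\xi\|^2/2}=v^{-(n+1)/2}e^{-\|x\|^2/(2v)} .$$

Apply this with $x=(r-m)Yu$, and use $dz=r^{p-1}dr\,du$, where $du$ is surface measure. With $f$ the $\chi^2_{n+1}$ density, the joint density of $(r,u,w)$ is seen to be

$$C\,v^{-(n+1)/2}f(w)\cdot r^{p-1}e^{-w(r-m)^2/(2v)} .$$

The part before the dot does not involve $r$. ∎

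**LEMMA 4.2.** *Let $g$ be continuously differentiable on $(0,\infty)$, first increasing and then decreasing, with limit $0$ at both ends. For bounded $h$, the integral $\int_0^\infty hg'$ is nonpositive if $h$ is nondecreasing, and nonnegative if $h$ is nonincreasing.*

**PROOF.** Let $x_0$ be the mode of $g$. Since $\int g'=0$, we have $\int hg'=\int[h-h(x_0)]g'$. The last integrand has the stated sign everywhere. ∎

We can now prove the main result, Theorem 4.4 of Lin and Bodo.

**THEOREM 4.3.** *Let $p\ge3$ and $n\ge p+1$. Suppose that*

i) *$t$ is nondecreasing, and*

ii) *$0\le t\le c$, where $c=2(p-2)/(n-p+2)$.*

*Then under the loss (2.1) the risk of $\hat\beta_t$ nowhere exceeds that of $\hat\beta_0$, and $\hat\beta_t$ is minimax.*

**PROOF.** Write $t$ for $t(wr^2/S)$, which is nondecreasing in $r$ and nonincreasing in $S$. By (3.1), the difference $\Delta=L_1(\hat\beta_t)-L_1(\hat\beta_0)$ satisfies

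$$w^2\Delta=\frac{t^2S^2}{r^2}-2\,\frac{tS\,w(r-m)}{r}. \tag{4.2}$$

Let $E^*$ denote expectation given $(u,w)$, and put $J=E^*(tS/r^2)\ge0$. Under $E^*$ the variables $r$ and $S$ are independent, with laws (4.1) and $\chi^2_{n-p}$. Since $p\ge3$ and $t$ is bounded, all the conditional expectations in this proof are finite.

First fix $S$ and take $g(r)=r^{p-2}e^{-w(r-m)^2/(2v)}$. This function is log-concave and vanishes at both ends. Its derivative is (4.1) multiplied by $(p-2)/r^2-w(r-m)/(vr)$. Apply Lemma 4.2 with $h=t$, multiply by $vS$, and average over $S$. The result is

$$E^*\frac{tS\,w(r-m)}{r}\ \ge\ (p-2)\,vJ. \tag{4.3}$$

Next fix $r$ and take $g(S)=S^{(n-p+2)/2}e^{-S/2}$, which has the same two properties. Its derivative is a positive multiple of the $\chi^2_{n-p}$ density times $(n-p+2)S-S^2$. Apply Lemma 4.2 with $h=t$, divide by $r^2$, and average over $r$. This gives

$$E^*\frac{tS^2}{r^2}\ \le\ (n-p+2)\,J. \tag{4.4}$$

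Since $t^2\le ct$, relations (4.2)–(4.4) yield

$$w^2E^*\Delta\ \le\ [\,c(n-p+2)-2(p-2)v\,]J\ =\ -2(p-2)(v-1)J\ \le\ 0. \tag{4.5}$$

Thus $0\le E^*L_1(\hat\beta_t)\le E^*L_1(\hat\beta_0)$. Taking expectations gives the comparison of risks, and Lemma 2.1 gives minimaxity. ∎

## 5. Generalized Bayes Minimax Estimators of $\beta$.

Assume now that $n\ge p+2$; for $n=p+1$ the posterior expected losses below are all infinite. Put $\tau=\sigma^{-2}$. For $\nu\ge n$, consider the prior

$$\beta\mid\lambda,\tau\sim N\Big(0,\frac{1-\lambda}{\lambda\tau}A_{22}^{-1}\Big),\qquad \lambda^{-a}d\lambda\cdot\tau^{(\nu-n)/2-2}d\tau\cdot|\Sigma_{22}|^{(p+1)/2}d\Sigma_{22}^{-1}, \tag{5.1}$$

where $0<\lambda<1$. The case $\nu=n+2$ is the prior of Lin and Bodo, modeled on those of Strawderman (1971) and Lin and Tsai (1973). It depends on the observed $A_{22}$. As in their paper, the posterior is the normalized product of (5.1) and the likelihood from (2.3). A generalized Bayes estimator is one that minimizes the resulting posterior expected loss.

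**THEOREM 5.1.** *Let $p\ge3$ and $\nu\ge n\ge p+2$. Suppose that*

i) *$a<\frac12p+1$, and*

ii) *$0<(p-2a+2)/(\nu-p+2a-4)\le 2(p-2)/(n-p+2)$.*

*Put $b=\frac12p-a$ and*

$$s_\nu(F)=\frac{\int_0^F y^{b+1}(1+y)^{-\nu/2}\,dy}{\int_0^F y^{b}(1+y)^{-\nu/2}\,dy}. \tag{5.2}$$

*Then under the loss (2.1) the estimator (1.1) with $t=s_\nu$ is minimax, and is generalized Bayes for (5.1).*

We first identify the Bayes rule.

**LEMMA 5.2.** *Under Condition i), the unique generalized Bayes estimator for (5.1) and (2.1) is $[1-s_\nu(F)/F]\hat\beta_0$.*

**PROOF.** All expectations here are posterior ones. The posterior factors, with $\Sigma_{22}^{-1}\sim W(A_{22}^{-1},n)$ independent of $(\beta,\lambda,\tau)$. Since $n\ge p+2$, the matrix $E\Sigma_{22}$ is finite and positive definite. The expected loss is therefore uniquely minimized at $E(\tau\beta)/E\tau$.

By normal conjugacy, $E(\beta\mid\lambda,\tau)=(1-\lambda)\hat\beta_0$, and integrating out $\beta$ gives $\hat\beta_0$ the $N(0,A_{22}^{-1}/(\lambda\tau))$ density. Hence the posterior density of $(\lambda,\tau)$ is proportional to

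$$\lambda^{b}\,\tau^{\nu/2-2}\exp\{-\tfrac12\tau a_{11.2}(1+\lambda F)\}.$$

Multiplying by $\tau$ and integrating over $\tau$ leaves a multiple of $\lambda^b(1+\lambda F)^{-\nu/2}$. The substitution $y=\lambda F$ now gives $E(\tau\lambda)/E\tau=s_\nu(F)/F$. ∎

**PROOF OF THEOREM 5.1.** The ratio (5.2) is the mean of a fixed distribution truncated to $(0,F)$, so it is nonnegative and nondecreasing. By the beta integral, its limit as $F\to\infty$ is

$$\frac{b+1}{\nu/2-b-2}=\frac{p-2a+2}{\nu-p+2a-4}\le c .$$

Theorem 4.3 and Lemma 5.2 give the two assertions. ∎

To compare this with Theorem 5.1 of Lin and Bodo, integrate the derivative of $y^{b+1}(1+y)^{1-\nu/2}$ over $(0,F)$. This gives

$$s_\nu(F)=\frac{p-2a+2}{\nu-p+2a-4}-\frac{2(1+F)^{1-\nu/2}}{(\nu-p+2a-4)\int_0^1\lambda^b(1+\lambda F)^{-\nu/2}d\lambda}.$$

Thus their function $s$ is $s_n$, and their numerical condition is the upper bound in ii) with $\nu=n$. Two corrections to their statement are needed.

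First, their estimator has $\nu=n$, whereas their prior has $\nu=n+2$. The discrepancy arises because their Lemma 5.3 drops the weight $\tau$ in the loss. If i) and ii) hold for $\nu=n$, they also hold for $\nu=n+2$. The theorem above therefore covers both their estimator and the actual Bayes rule for their prior.

Second, they tacitly assume $n-p+2a-4>0$, and this cannot simply be omitted. If $a\le(p-n)/2$, their printed conditions hold, but $\lambda^b(1+\lambda F)^{-n/2}$ increases in $\lambda$. Then $\frac12\le s_n(F)/F\le1$, and the risk is unbounded.

## 6. Minimax Estimators of $\alpha$ and $\beta$.

The results carry over to the intercept by a reduction that, for risks, is due to Baranchik (1973). Put $\hat\alpha_t=\bar X^{(1)}-\hat\beta_t'\bar X^{(2)}$.

**THEOREM 6.1.** *Under the conditions of Theorem 4.3, $(\hat\alpha_t,\hat\beta_t)$ is minimax for the loss (2.2). Under the conditions of Theorem 5.1, the pair with $t=s_\nu$ is also generalized Bayes for (5.1) combined with Lebesgue measure on $\mu$.*

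**PROOF.** For any estimate let $d=\hat\alpha+\hat\beta'\bar X^{(2)}-\bar X^{(1)}$ and $q'=(1,-\hat\beta')$. Then

$$\hat\alpha+\hat\beta'\mu^{(2)}-\mu^{(1)}=d+q'(\bar X-\mu),\qquad q'\Sigma q=\sigma^2[1+L_1(\hat\beta)].$$

If $\bar X-\mu\sim N(0,\Sigma/(n+1))$ while $d$, $\hat\beta$ and $\Sigma$ are held fixed, the mean of $L_2$ is therefore

$$\frac{d^2}{\sigma^2}+\frac{1}{n+1}+\frac{n+2}{n+1}\,L_1(\hat\beta). \tag{6.1}$$

For $(\hat\alpha_t,\hat\beta_t)$ and for the m.l.e. we have $d=0$, and (6.1) applies to the sampling distribution given $A$. Theorem 4.3 and Lemma 2.1 then give minimaxity.

Formula (6.1) also applies to the posterior distribution given $\Sigma$. Integrating out $\mu$ leaves the posterior of Section 5. Hence the posterior expected loss is minimized by taking $d=0$ and $\hat\beta$ as in Lemma 5.2. ∎

## 7. Concluding Remarks.

For $n\ge p+2$ the m.l.e. has finite risk, and the proof in Section 4 gives two further facts. If $\beta\ne0$, then $v>1$ almost surely, so (4.5) gives strict improvement unless $t$ vanishes on $(0,\infty)$. If $t$ is any positive constant, then (4.3) and (4.4) are equalities. Taking $\beta=0$, where $v=1$, shows that no constant larger than $c$ gives a minimax estimator.

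One cannot condition on all of $A_{22}$, as Lin and Bodo do. The passage from their (4.5) to their (4.6) amounts to setting $B=I_p$, but the eigenvalues of $B$ are unchanged by their group of transformations. In fact, for $t\equiv c$ and $Q=Z'BZ$, normal integration by parts gives

$$E(\Delta\mid B)=2c(n-p)\,E\Big[\frac1Q\Big(\frac{p\|Z\|^2}{Q}-\operatorname{tr}B^{-1}\Big)\Bigm| B\Big].$$

Let $\theta$ tend to infinity along an eigenvector for the largest eigenvalue $\ell$ of $B^{-1}$. Then

$$\theta'B\theta\;E(\Delta\mid B)\to 2c(n-p)(p\ell-\operatorname{tr}B^{-1}),$$

which is positive unless $B$ is a multiple of $I_p$. Huber and Leeb (2012) study this failure of conditional domination when the variance is known. Lemma 4.1 avoids it by retaining only the scalar $u'Bu$ and averaging over the rest of $B$.
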